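# A SHORT CONVERGENCE PROOF FOR DISTRIBUTED SUPPORT VECTOR MACHINES BASED ON PAIRWISE DISTANCES IN SWITCHING NETWORKS

Claude

*Autonomous unpublished manuscript*

In this paper, we give a short, self-contained proof of the $O(\ln T/T)$ convergence theorem of Wang, Lin and Qin for distributed stochastic sub-gradient training of support vector machines over jointly-connected networks. The usual argument needs a geometric estimate for products of the weight matrices. We use no such estimate. Instead, we follow the sum of the pairwise distances between the agents, and the whole network analysis reduces to the triangle inequality. The consensus rate and the expected convergence rate follow under the original assumptions, with smaller constants. We also show that the convergence bound holds without the expectation outside an event of probability at most $T^{-10}$, and that it cannot hold on every sample path.

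*Keywords:* support vector machine, distributed optimization, switching network, consensus, stochastic sub-gradient

*Classification:* 90C25, 93A14

## 1. INTRODUCTION

When training data are spread over a network, support vector machine (SVM) learning becomes the minimization of a sum of private convex functions. In distributed sub-gradient methods [11, 12], each agent alternates a local descent step with averaging over its current neighbors. Wang, Lin and Qin [14] applied a stochastic method of this kind to nonlinear SVMs on switching networks. Their main result, [14, Theorem 4.5], gives each agent the expected convergence rate $O(\ln T/T)$. Its constant is polynomial in the number $M$ of agents, the connectivity period $B$ and the reciprocal of the weight bound $v$.

The optimization part of this result is the standard telescoping argument for strongly convex functions [6, 13]. The difficulty lies in bounding the disagreement between the agents. For this purpose, [14] quotes from [16] a geometric estimate for products of the weight matrices, which goes back to Nedić, Olshevsky, Ozdaglar and Tsitsiklis [10]. To prove that estimate, one computes the decrease of the variance, sorts the agents, examines the first crossing of each resulting cut, and applies the Cauchy–Schwarz inequality. To use it, one expands the iterates in all past sub-gradients and projection errors and then sums a geometric convolution.

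The other approaches known to us do not remove this work. The easier mixing argument based on positive entries of long products [11] gives constants exponential in $MB$, so it does not recover the theorem. A compact form of the variance argument appears in [3, Section 3.2], for reversible systems, and still examines cut crossings. Among recent analyses, [15] starts from the spectral gap of a fixed network, while [1] takes contraction over communication windows as a hypothesis.

Our aim is to prove the full theorem with no mixing estimate. The contributions are the following.

- **Consensus from the triangle inequality:** The sum of pairwise distances pays for the weighted lengths of all links used in a step. The links used in $B$ consecutive steps form a connected graph, so their total length bounds the disagreement. These two observations replace both the proof and the application of the mixing estimate. No matrix products, sorting, cuts or geometric series occur.

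- **The theorem at full strength:** We obtain Theorems 4.3 and 4.5 of [14] for the same algorithm, networks and horizons, with constants smaller by a factor of order $M$. The inequality of Theorem 4.5 is announced in [14] as an expected rate but displayed without an expectation. We prove it in expectation, and we also treat the displayed form.

Several ingredients have predecessors. The sum of pairwise distances is Gini's mean difference up to normalization. The closest use of it that we know is in load balancing, where Dinitz, Fineman, Gilbert and Newport [4] applied it to scalar loads averaged along matchings. Accumulated link length is a variant of Chazelle's total $1$-energy [2], and weighted sums of sorted scalar states serve as potentials in [3, 7]. What we add is the direct inequality (5) below, valid for vector states, arbitrary doubly stochastic matrices and perturbations, and its use in place of mixing. The descent calculation in Lemma 4.2 is the usual one and is included for completeness.

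Section 2 fixes the model, and Section 3 proves the network lemma. Section 4 derives the two rates, which completes the proof of the main theorem. Section 5 discusses individual sample paths, and Section 6 concludes.

## 2. PRELIMINARIES AND SVM FORMULATION

In this section, we recall the setting of [14].

The agents $\mathcal M=\{1,\dots,M\}$ communicate at time $t\geqslant1$ along a directed graph $\mathcal G(t)=(\mathcal M,\mathcal E(t))$. Agent $i$ gives agent $j$ the weight $a_i^j(t)$, which is positive if $(j,i)\in\mathcal E(t)$ or $j=i$, and zero otherwise.

**Assumption 2.1.** There are $v>0$ and an integer $B\geqslant1$ such that, for every $t$:

(a) all rows and columns of $A(t)=[a_i^j(t)]$ sum to one;

(b) every positive weight is at least $v$;

(c) the union of $\mathcal G(t),\dots,\mathcal G(t+B-1)$ is strongly connected.

Let $\Omega$ be a compact convex set containing $0$ in a Euclidean space; in [14] it is a ball. The Euclidean projection $P_\Omega$ is nonexpansive. A vector $g$ is a sub-gradient of $f:\Omega\to\mathbf R$ at $y$ if $f(x)\geqslant f(y)+\langle g,x-y\rangle$ for all $x\in\Omega$. When $f$ is $\sigma$-strongly convex, every such $g$ satisfies

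$$f(x)\geqslant f(y)+\langle g,x-y\rangle+\frac\sigma2\|x-y\|^2,\qquad x\in\Omega. \tag{1}$$

The training problem is

$$\min_{\gamma\in\Omega}F(\gamma)=\sum_{i=1}^MF_i(\gamma),\qquad F_i=\frac1{n_i}\sum_{j=1}^{n_i}F_{ij},\qquad F_{ij}=f_i+g_{ij}. \tag{2}$$

For an SVM, $f_i$ is the regularizer and $g_{ij}$ is the hinge loss of the $j$th sample of agent $i$. We use only their convexity and the following hypotheses from [14, Remark 4.1], where $\nabla$ denotes a chosen sub-gradient.

**Assumption 2.2.** Each $F_i$ is $\sigma$-strongly convex on $\Omega$, with $\sigma>0$. Moreover, $\|\nabla f_i\|\leqslant M_f$ and $\|\nabla g_{ij}\|\leqslant M_g$ on $\Omega$.

Put $G=M_f+M_g$. The sub-gradients $\nabla F_{ij}=\nabla f_i+\nabla g_{ij}$ and $\nabla F_i=\frac1{n_i}\sum_j\nabla F_{ij}$ have norm at most $G$. In particular, each $F_i$ is $G$-Lipschitz on $\Omega$. We write $\gamma^*$ for the solution of (2).

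## 3. DISTRIBUTED AVERAGING WITH PERTURBATIONS

In this section, we bound the accumulated disagreement of agents who average their states up to an error. This is the only place where connectivity is used.

**Lemma 3.1.** Let Assumption 2.1 hold. Let $x_i(t)$, $i\in\mathcal M$, $1\leqslant t\leqslant T$, be points of a normed space with $x_1(1)=\dots=x_M(1)$ and

$$\Big\|x_i(t+1)-\sum_ja_i^j(t)x_j(t)\Big\|\leqslant\varepsilon(t),\qquad i\in\mathcal M,\quad 1\leqslant t<T. \tag{3}$$

Then the diameter $D(t)=\max_{i,k}\|x_i(t)-x_k(t)\|$ satisfies

$$\sum_{t=1}^TD(t)\leqslant\frac{2BM^2}{v}\sum_{t=1}^{T-1}\varepsilon(t).$$

*Proof.* Continue the sequences past $T$ by exact averaging, so that (3) also holds for $t\geqslant T$ with $\varepsilon(t)=0$. Summing over ordered pairs, define

$$S(t)=\sum_{i,k}\|x_i(t)-x_k(t)\|,\qquad L(t)=\sum_{i,j}a_i^j(t)\,\|x_i(t+1)-x_j(t)\|.$$

*Step 1: $S$ pays for $L$.* Fix $t$, omit it from $a_i^j(t)$ and $x_j(t)$, and put

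$$y_i=\sum_ja_i^jx_j,\qquad d_{ik}=\sum_{j,l}a_i^ja_k^l\,\|x_j-x_l\|.$$

The columns of $A(t)$ sum to one, so $\sum_{i,k}d_{ik}=S(t)$. The rows sum to one, so $y_i-y_k=\sum_{j,l}a_i^ja_k^l(x_j-x_l)$ and $y_i-x_j=\sum_la_i^l(x_l-x_j)$. By (3) and the triangle inequality,

$$\|x_i(t+1)-x_k(t+1)\|\leqslant d_{ik}+2\varepsilon(t),\qquad \sum_ja_i^j\|x_i(t+1)-x_j\|\leqslant d_{ii}+\varepsilon(t). \tag{4}$$

Only the pairs $i\neq k$ contribute to $S(t+1)$, which leaves the diagonal terms $d_{ii}$ available for $L(t)$. Adding the first inequality over $i\neq k$ and the second over $i$ gives

$$S(t+1)+L(t)\leqslant S(t)+2M^2\varepsilon(t). \tag{5}$$

Since $S(1)=0$ and $S\geqslant0$, it follows that

$$\sum_{t\geqslant1}L(t)\leqslant2M^2\sum_{t=1}^{T-1}\varepsilon(t). \tag{6}$$

*Step 2: $L$ bounds $D$.* Fix $t$ and form an undirected graph on the pairs $(i,s)$ with $i\in\mathcal M$ and $t\leqslant s\leqslant t+B$. Whenever $t\leqslant s<t+B$ and $a_i^j(s)>0$, join $(j,s)$ to $(i,s+1)$ by an edge of length $\|x_i(s+1)-x_j(s)\|$.

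The positive weights $a_i^i(s)$ connect all copies of agent $i$. Hence the whole graph is connected, by Assumption 2.1(c). The triangle inequality along a simple path from $(i,t)$ to $(k,t)$ shows that $\|x_i(t)-x_k(t)\|$ is at most the total length of all edges. By Assumption 2.1(b),

$$v\,D(t)\leqslant L(t)+\dots+L(t+B-1). \tag{7}$$

Sum (7) over $t\leqslant T$. Each $L(s)$ appears at most $B$ times, so (6) gives the claim. □

## 4. CONVERGENCE OF THE DISTRIBUTED STOCHASTIC SUB-GRADIENT SVM ALGORITHM

In this section, we apply Lemma 3.1 to the algorithm of [14]. As in the proofs given there, time starts at $t=1$. The samples are drawn independently.

---

**Algorithm 1** (Wang, Lin and Qin [14])

Set $\gamma_i(1)=0$ and $\mu(t)=1/(\sigma t)$. For $t=1,2,\dots$, each agent $i$:

1. draws $\kappa_i(t)$ uniformly from $\{1,\dots,n_i\}$ and computes $u_i(t)=\nabla F_{i\kappa_i(t)}(\gamma_i(t))$;
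2. sends $z_i(t)=\gamma_i(t)-\mu(t)u_i(t)$ to its neighbors;
3. sets $\gamma_i(t+1)=P_\Omega\big(\sum_ja_i^j(t)z_j(t)\big)$.

---

Denote

$$\rho(t)=\frac1M\sum_i\gamma_i(t),\qquad D(t)=\max_{i,k}\|\gamma_i(t)-\gamma_k(t)\|,\qquad \tilde\gamma_q(T)=\frac1T\sum_{t=1}^T\gamma_q(t).$$

The last average lies in $\Omega$, so the projection applied to it in [14] has no effect.

With $\varsigma=1-\frac v{4M^2}$ and $\eta=\varsigma^{1/B}$, the constants of [14] are

$$C_1=\frac{2MG}\sigma\Big(\frac{3M}{\varsigma^2(1-\eta)}+4\Big),\qquad C_2=\frac{MG^2}\sigma\Big(\frac{12M}{\varsigma^2(1-\eta)}+17\Big).$$

Ours are

$$K_1=\frac{4BM^3G}{v\sigma},\qquad K_2=\frac{MG^2}\sigma\Big(\frac{4BM^2}v+1\Big).$$

Since $\frac v{4M^2}=(1-\eta)(1+\eta+\dots+\eta^{B-1})\geqslant B\varsigma^2(1-\eta)$, we have

$$C_1\geqslant6MK_1,\qquad C_2\geqslant\frac{MG^2}{\sigma}\Big(\frac{48BM^3}{v}+17\Big)\geqslant12K_2. \tag{8}$$

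We begin with the consensus rate, which is [14, Theorem 4.3]. The statement there has the misprint $\gamma_i(T)$ for the $\gamma_i(t)$ treated in its proof.

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, for all $T\geqslant3$ and on every sample path,

$$\frac1T\sum_{t=1}^T\sum_{i=1}^M\|\gamma_i(t)-\rho(t)\|\leqslant\frac MT\sum_{t=1}^TD(t)\leqslant K_1\frac{\ln T}T\leqslant C_1\frac{\ln T}T.$$

*Proof.* The first inequality holds because $\|\gamma_i(t)-\rho(t)\|\leqslant D(t)$. The point $\sum_ja_i^j(t)\gamma_j(t)$ lies in $\Omega$ and is fixed by $P_\Omega$. By nonexpansiveness,

$$\Big\|\gamma_i(t+1)-\sum_ja_i^j(t)\gamma_j(t)\Big\|\leqslant\mu(t)\Big\|\sum_ja_i^j(t)u_j(t)\Big\|\leqslant\frac G{\sigma t}.$$

Now apply Lemma 3.1, the bound $\sum_{t\leqslant T}1/t\leqslant1+\ln T\leqslant2\ln T$, and (8). □

Next, define the largest optimality gap and the sampling error by

$$\Delta(t)=\max_qF(\gamma_q(t))-F(\gamma^*),\qquad \xi(t)=\sum_i\big\langle\nabla F_i(\gamma_i(t))-u_i(t),\,\gamma_i(t)-\gamma^*\big\rangle.$$

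**Lemma 4.2.** Under Assumptions 2.1 and 2.2, for all $T\geqslant3$ and on every sample path,

$$\sum_{t=1}^T\Delta(t)\leqslant K_2\ln T+\sum_{t=1}^T\xi(t).$$

*Proof.* Let $r(t)=\sum_i\|\gamma_i(t)-\gamma^*\|^2$. Nonexpansiveness, convexity of the squared norm and Assumption 2.1(a) give

$$r(t+1)\leqslant\sum_i\|z_i(t)-\gamma^*\|^2\leqslant r(t)-\frac2{\sigma t}\sum_i\langle u_i(t),\gamma_i(t)-\gamma^*\rangle+\frac{MG^2}{\sigma^2t^2}. \tag{9}$$

Using in turn the Lipschitz bound, (1) and (9), we obtain

$$\begin{aligned}
\Delta(t)-MGD(t)&\leqslant\sum_i\big(F_i(\gamma_i(t))-F_i(\gamma^*)\big)\\
&\leqslant\xi(t)+\sum_i\langle u_i(t),\gamma_i(t)-\gamma^*\rangle-\frac\sigma2r(t)\\
&\leqslant\xi(t)+\frac\sigma2\big((t-1)r(t)-t\,r(t+1)\big)+\frac{MG^2}{2\sigma t}.
\end{aligned}$$

Sum over $t\leqslant T$. The terms containing $r$ telescope to $-\frac{\sigma T}2r(T+1)\leqslant0$, and the last terms contribute at most $\frac{MG^2}\sigma\ln T$. By Theorem 4.1, $MG\sum_{t\leqslant T}D(t)\leqslant GK_1\ln T$. Finally, $GK_1+MG^2/\sigma=K_2$. □

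The main theorem, [14, Theorem 4.5], now follows.

**Theorem 4.3.** Under Assumptions 2.1 and 2.2, for all $q\in\mathcal M$ and $T\geqslant3$,

$$\mathbb E\,F(\tilde\gamma_q(T))-F(\gamma^*)\leqslant K_2\frac{\ln T}T\leqslant C_2\frac{\ln T}T.$$

*Proof.* By convexity,

$$F(\tilde\gamma_q(T))-F(\gamma^*)\leqslant\frac1T\sum_{t=1}^T\Delta(t). \tag{10}$$

Given the draws before time $t$, the point $\gamma_i(t)$ is fixed and $u_i(t)$ has mean $\nabla F_i(\gamma_i(t))$. Hence $\mathbb E\,\xi(t)=0$. Take expectations in Lemma 4.2 and use (10) and (8). □

**Remark 4.4.** With exact sub-gradients, $\xi(t)=0$ and Theorem 4.3 needs no expectation. The step size $1/(\bar\sigma t)$ with $0<\bar\sigma\leqslant\sigma$ is also covered, since Assumption 2.2 remains true with $\bar\sigma$ in place of $\sigma$.

## 5. BEHAVIOR ON SAMPLE PATHS

In this section, which is not needed for the results above, we consider the inequality as it is displayed in [14]:

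$$F(\tilde\gamma_q(T))-F(\gamma^*)\leqslant C_2\frac{\ln T}T\qquad\text{for all }q\in\mathcal M. \tag{11}$$

An example shows that (11) can fail with positive probability, whatever deterministic constant is used.

**Example 5.1.** Let $M=1$, let $\Omega$ be the ball of radius $1/2$ about $0$, and let $e$ be a unit vector. Take $f_1(\gamma)=\|\gamma\|^2/2$ and two samples with feature $e$ and opposite labels:

$$g_{11}(\gamma)=\max\{0,1-\langle e,\gamma\rangle\},\qquad g_{12}(\gamma)=\max\{0,1+\langle e,\gamma\rangle\}.$$

On $\Omega$ we have $F(\gamma)=1+\|\gamma\|^2/2$, so $\sigma=1$ and $\gamma^*=0$. With probability $2^{-(T-1)}$, the first sample is drawn at all times $t<T$. In that event $\gamma_1(t)=e/2$ for $2\leqslant t\leqslant T$, and

$$F(\tilde\gamma_1(T))-F(\gamma^*)=\frac18\Big(1-\frac1T\Big)^2.$$

This violates (11) for large $T$.

An expectation or an exceptional event is therefore necessary. The exceptional event is small, as the next result shows. The idea of bounding the noise by the optimality gap itself is taken from [9]; see also [5]. We use Hoeffding's lemma [8]: if $X$ has mean zero and takes values in an interval of length $\ell$, then $\mathbb E\exp(\theta X)\leqslant\exp(\theta^2\ell^2/8)$ for all real $\theta$.

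**Proposition 5.2.** Under Assumptions 2.1 and 2.2, for each $T\geqslant3$, inequality (11) fails with probability at most $T^{-10BM^2/v}\leqslant T^{-10}$. Almost surely, it holds for all sufficiently large $T$.

*Proof.* The function $F$ is $M\sigma$-strongly convex on $\Omega$ and has the sub-gradient $0$ at $\gamma^*$. By (1), $\|\gamma_i(t)-\gamma^*\|^2\leqslant2\Delta(t)/(M\sigma)$ for every $i$. Given the draws before time $t$, the variable $\xi(t)$ has mean zero and lies in an interval of length $\ell=2G\sum_i\|\gamma_i(t)-\gamma^*\|$. Thus $\ell^2\leqslant8MG^2\Delta(t)/\sigma$.

Choose $\theta=\sigma/(2MG^2)$. By Hoeffding's lemma, $\exp\big(\theta(\xi(t)-\Delta(t)/2)\big)$ has conditional mean at most one. Conditioning successively, we get

$$\mathbb E\exp(\theta Z)\leqslant1,\qquad\text{where } Z=\sum_{t=1}^T\Big(\xi(t)-\frac{\Delta(t)}2\Big).$$

If (11) fails, then $\sum_{t\leqslant T}\Delta(t)>12K_2\ln T$ by (8) and (10). Lemma 4.2 then gives

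$$Z\geqslant\frac12\sum_{t=1}^T\Delta(t)-K_2\ln T>5K_2\ln T.$$

By Markov's inequality, this has probability at most $T^{-5\theta K_2}$, and $5\theta K_2\geqslant10BM^2/v\geqslant10$. The last assertion follows from the Borel–Cantelli lemma. □

## 6. CONCLUSION

In this paper, we proved the consensus and convergence rates of the distributed SVM algorithm of [14] from first principles and with smaller constants. The switching network was handled by the two estimates (5) and (7), both consequences of the triangle inequality, and the rest was the usual telescoping argument for strongly convex functions. The convergence bound holds in expectation and with high probability, while Example 5.1 rules out a bound valid on every sample path.
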